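\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\pagestyle{headings}
\mainmatter

\title{When ShapeKick Outperforms ShapeFit:\\ A Critical Kicking Tolerance for\\ Location Recovery on Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{When ShapeKick Outperforms ShapeFit}
\authorrunning{}
\institute{}
\maketitle

\begin{abstract}
ShapeFit is a convex program for recovering camera locations from pairwise directions. ShapeKick is its fast approximate solver: ADMM, with the penalty multiplied by ten whenever the iterates stagnate. We show that this solver can be exactly right when the program it approximates is wrong. Take $n$ Gaussian cameras in $\R^3$ and an Erd\H{o}s--R\'enyi graph of average degree at least $\log^6(1/\eps)$, where $\eps$ is a small constant, and let an adversary corrupt any fraction $\eps$ of the directions. Put $\ell=\sqrt{\log(1/\eps)}$. The following hold with high probability. Corrupting the directions at one camera can make every ShapeFit minimizer put all but $3\eps n$ cameras at a single point. In contrast, ShapeKick with stagnation tolerance $\eta$ and initial penalty at least $1/\eta$ converges to the exact locations of all but $O(\eps\ell n)$ cameras, provided that $700\,\eps^{3/2}\ell\le\eta\le\sqrt{\eps/\ell}$. The lower limit is sharp up to the constant: for $\eta\le\eps^{3/2}\ell/100$ the adversary can make ShapeKick collapse too. Recovery is stable under noise of size up to $\eps$. With slowly increasing stagnation thresholds, the number of iterations is bounded independently of $n$ and is polylogarithmic in the accuracy.
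\end{abstract}

\section{Introduction}

A global structure-from-motion pipeline matches features, estimates relative poses, places all cameras in one frame, and refines the result by bundle adjustment. Once rotations are known, the third stage amounts to recovering points from the directions between pairs of them. Mismatches corrupt some of these directions, and nothing forces the damage to be evenly spread. A camera with a wrong rotation, or a photograph of the wrong building, may have no correct direction at all.

Goldstein, Hand, Lee, Voroninski and Soatto \cite{GHLVS} treat this stage with a convex program, ShapeFit, which they solve by the alternating direction method of multipliers (ADMM). They also propose ShapeKick, which multiplies the ADMM penalty by ten each time progress stalls. ShapeKick is offered as a way of trading accuracy for speed, and their guarantee concerns only the exact minimizer. Two features of their experiments suggest that more is going on. The median error of ShapeKick is sometimes well below that of ShapeFit (3.9 against 17 meters on one Tower of London instance, though other instances favor ShapeFit). Also, its mean error can be hundreds of times its median error, as if a few cameras were escaping while the rest stayed in place.

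We therefore regard ShapeKick as an estimator in its own right and ask: \emph{can it converge to the true locations when the minimizer of ShapeFit is useless, and how does this depend on what counts as stalling?} For Gaussian cameras on a random graph, we show that it can, for all but a small fraction of the cameras. We also determine, up to an absolute constant, how loose the test for stalling must be.

\subsection{Related work and contributions}

Hand, Lee and Voroninski \cite{HLV} proved that ShapeFit recovers $n$ Gaussian cameras in $\R^3$ on the random graph $G(n,p)$ if each camera meets $O(np^5/\log^3n)$ corrupted edges. Lerman, Shi and Zhang \cite{LSZ} obtained the bound $O(np^{7/3}/\log^{9/2}n)$ for the LUD program of \"Ozye\c{s}il and Singer \cite{OS}. They also pointed out that the constraint of ShapeFit does not prevent collapse. Building on \cite{AAB}, Li, Shi and Lerman \cite{CycleSync} use triangle consistency to separate clean from corrupted edges when $p=\Omega(\sqrt{\log n/n})$ and edges are corrupted independently with probability $O(1/\sqrt{\log n})$. Chen, Wang and Shi \cite{TriDE} use triangles, together with point correspondences, to repair the directions themselves. The guarantees of \cite{HLV,LSZ,CycleSync} cover every camera. In return they need degrees polynomial in $n$ and a vanishing fraction of corruption at each camera.

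The term kicking comes from linearized Bregman iteration \cite{OMDY}. ADMM with increasing penalties is analyzed in \cite{AI,XLLY}, where the goal is convergence to a minimizer. Chan, Wang and Elgendy \cite{CWE} increase the penalty geometrically when a residual fails to shrink and study convergence to a fixed point, without a recovery guarantee for that point. It is also well known that stopping an iteration early can regularize it \cite{LRZ} and can protect it against corrupted labels \cite{LSO}. Our result is of this kind, except that the iteration is never stopped. Kicking limits the distance traveled while the error on most cameras still tends to zero.

\textbf{Summary of contributions.} In the model of \cite{GHLVS}, we prove that ShapeKick with a suitable tolerance recovers most cameras exactly when a small constant fraction of the directions is corrupted. The corrupted edges may lie anywhere, and the average degree may be a constant. We know of no earlier exact recovery guarantee for this problem under these conditions, in which some cameras must be lost. We prove that ShapeFit itself has no such guarantee, and we find the order of the smallest tolerance that works. Finally, we prove convergence and an iteration bound for ShapeKick on arbitrary graphs.

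\subsection{Problem formulation}

Let $G=([n],E)$ have $m$ edges. An edge field $x$ assigns a vector $x_{ij}=-x_{ji}\in\R^3$ to each edge. We write $|\cdot|$ for the Euclidean norm on $\R^3$, and for edge fields we use
\[
\ip{x}{y}=\frac1m\sum_{e\in E}x_e\cdot y_e,\qquad \|x\|^2=\ip xx .
\]
Locations $T=(t_i)_{i\in[n]}$ give the field $(RT)_{ij}=t_i-t_j$. Let $T^*$ be the true locations, $x^*=RT^*$ and $v_e^*=x^*_e/|x^*_e|$. We observe a field $v$ of unit vectors. It is \emph{$(\eps,\sigma)$-corrupted} if $|v_e-v_e^*|\le\sigma$ outside a set $E_b$ of at most $\eps m$ edges. The field $v$ and the set $E_b$ may depend on $G$ and $T^*$ in any way.

Let $P_e$ be the orthogonal projector onto $v_e^\perp$. ShapeFit is the program
\begin{equation}\label{eq:sf}
\min_{x\in A}\ f(x)=\frac1m\sum_{e\in E}|P_ex_e|,\qquad A=\{RT:\ \ip{RT}{v}=1\}.
\end{equation}
We identify $x\in A$ with the least-norm $T$ such that $RT=x$, which satisfies $\sum_it_i=0$. Relative to \cite{GHLVS}, lengths are multiplied by $m$ and penalties are divided by $m$, so that a typical edge has length of order one.

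Let $P_A$ be the projection onto the affine space $A$. Starting from $y^0=\mu^0=0$, step $k\ge0$ of ADMM with penalty $\rho_k$ is
\begin{equation}\label{eq:admm}
\begin{aligned}
x^{k+1}&=P_A(y^k-\mu^k/\rho_k),\\
y^{k+1}&=\argmin_y\ f(y)+\tfrac{\rho_k}{2}\|y-x^{k+1}-\mu^k/\rho_k\|^2,\\
\mu^{k+1}&=\mu^k+\rho_k(x^{k+1}-y^{k+1}).
\end{aligned}
\end{equation}
These are the least-squares, shrinkage and multiplier updates of \cite{GHLVS}. ShapeKick has an initial penalty $\rho_0>0$, a \emph{tolerance} $\eta\in(0,1/3]$, and thresholds $\eta_1,\eta_2,\ldots\in[\eta,2\eta]$, the simplest choice being $\eta_s=\eta$. It runs in stages $s=1,2,\ldots$. If step $k$ belongs to stage $s$ and
\begin{equation}\label{eq:kick}
\rho_k\|y^{k+1}-y^k\|\le\eta_s,
\end{equation}
then the step triggers a \emph{kick}: the stage ends and $\rho_{k+1}=10\rho_k$. Otherwise $\rho_{k+1}=\rho_k$. We write $\hat T^{(s)}$ for the locations given by $x^{k+1}$ at the $s$-th kick, and $\hat T^{(\infty)}$ for their limit, which exists by Theorem~\ref{thm:dyn} below.

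The rule in \cite{GHLVS} is to kick when $y$ has nearly stopped changing. That paper gives no numerical test, no initialization, and no rule for the multipliers at a kick. We have filled these gaps with the usual conventions \cite[Sects.~3.3--3.4]{Boyd}: the left side of \eqref{eq:kick} is the dual residual, and the unscaled multiplier is kept when the penalty changes.

\subsection{Theoretical guarantees and practical implications}

In the first two theorems, the $t_i^*$ are i.i.d.\ $\mathcal N(0,I_{3\times3})$ and $G$ is drawn independently from $G(n,p)$. We fix $\eps\in(0,\eps_0]$, where $\eps_0$ is a sufficiently small absolute constant, and assume
\[
np\ge\log^6(1/\eps).\qquad\text{We write}\quad \ell=\sqrt{\log(1/\eps)}.
\]
High probability means probability tending to one as $n\to\infty$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\begin{theorem}[Recovery]\label{thm:rec}
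With high probability, the following holds for all $\sigma\in[0,\eps]$, all $(\eps,\sigma)$-corrupted $v$, and all parameters satisfying
\[
700\,\eps^{3/2}\ell\le\eta\le\sqrt{\eps/\ell},\qquad \rho_0\ge1/\eta .
\]
For each $s\in\{1,2,\ldots,\infty\}$ there are a set $S$ of at least $(1-C\eps\ell)n$ cameras, a scale $\alpha\in[1/7,1]$ and a translation $w\in\R^3$ such that
\[
\frac1n\sum_{i\in S}\bigl|\hat t_i^{(s)}-\alpha t_i^*-w\bigr|\le C\ell\,(\sigma+10^{-s}).
\]
In particular, if $\sigma=0$, then $\hat t_i^{(\infty)}=\alpha t_i^*+w$ for all but $C\eps\ell n$ cameras.
\end{theorem}

\begin{theorem}[Collapse]\label{thm:col}
With high probability, the following hold.
\begin{enumerate}
\item[(a)] The directions at a single camera can be changed so that every minimizer of ShapeFit puts at least $(1-3\eps)n$ cameras at one point.
\item[(b)] There is an $(\eps,0)$-corrupted $v$ such that, for all $\eta\le\eps^{3/2}\ell/100$ and all $\rho_0>0$, the limit $\hat T^{(\infty)}$ puts at least $(1-C\eps\ell)n$ cameras at one point.
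\end{enumerate}
\end{theorem}

The third theorem is deterministic.

\begin{theorem}[Convergence]\label{thm:dyn}
Let $G$ and $v$ be arbitrary, let $\bar x$ be any point of $A$, and put $\Lambda=\log(1/\eta)$. Every stage of ShapeKick ends, the iterates $x^k$ converge, and
\begin{equation}\label{eq:oracle}
\|x^k-\bar x\|\le\|\bar x\|+\frac{2f(\bar x)}{\eta}+\frac{C\Lambda}{\eta\rho_0}\qquad\text{for all }k\ge1.
\end{equation}
If $\eta_s=(2-1/s)\eta$, then the first $s$ stages take at most $C\eta^{-2}(\rho_0\|\bar x\|+s^5\Lambda)$ steps in total.
\end{theorem}

On the instance of Theorem~\ref{thm:col}(a), ADMM without kicks converges to a minimizer \cite{EB} and so collapses. The same iteration with kicks, tuned as in Theorem~\ref{thm:rec}, has median error zero in the limit. In the setting of Theorem~\ref{thm:rec} one can take $\|\bar x\|\le3/2$, so the iteration bound does not involve $n$ or $p$. The number of cameras lost is optimal up to the factor $\ell$, since the adversary can afford to erase every direction at $\eps n/10$ cameras.

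The theorems can also be read with $\eta$ fixed and small, $\rho_0\ge1/\eta$, and $np$ large. ShapeKick then withstands a corrupted fraction of order
\[
\eta^{2/3}\big/\log^{1/3}(1/\eta),
\]
and a constant multiple of this fraction makes it collapse. For ShapeFit, a fraction $O(1/n)$ is enough. Thus the tolerance acts as a regularization parameter, and solving each stage more carefully can make the estimator less robust.

\subsection{Proof outline}

The ADMM multipliers can be viewed as forces of size at most one on the edges. When a kick occurs, these forces nearly balance at most cameras. A nonsmooth loss exerts a restoring force that does not shrink with the displacement. Hence approximate balance pins most cameras to a copy $\alpha T^*+w$ of the truth, with an error governed by the penalty rather than by $\eta$ (Proposition~\ref{prop:struct}). The geometric input is an $\ell_1$ rigidity inequality for sparse graphs (Sect.~\ref{sect:rigid}).

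What remains is to decide whether $\alpha$ vanishes. To collapse the scene, about $\eps m$ edges must satisfy the constraint $\ip xv=1$ on their own, which requires $\|x\|\gtrsim\eps^{-1/2}$. On the other hand, between kicks the iteration gains about $\eta$ in objective value per unit of distance. The truth has objective value $O(\eps\ell)$, so the iterates stay within about $\eps\ell/\eta$ of it (Sect.~\ref{sect:dyn}). The two lengths agree when $\eta\asymp\eps^{3/2}\ell$. In Sect.~\ref{sect:main} we make this comparison precise and construct a matching attack.

\section{Analysis of the Numerical Scheme}\label{sect:dyn}

In this section $G$ and $v$ are arbitrary and $A\neq\emptyset$. The function $f$ is $1$-Lipschitz, and $\mu\in\partial f(y)$ means that $\mu_e\perp v_e$, $|\mu_e|\le1$ and $\mu_e\cdot y_e=|P_ey_e|$ for all $e$. The $y$-update gives $\mu^k\in\partial f(y^k)$. Hence
\begin{equation}\label{eq:primal}
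\|\mu^k\|\le1,\qquad |x_e^{k+1}-y_e^{k+1}|\le2/\rho_k\quad\text{for all }e .
\end{equation}
Let $\Pi$ be the orthogonal projector onto $V=\{RT:\ip{RT}{v}=0\}$, and let $Q=I-\Pi$. Write $\Delta y^k=y^{k+1}-y^k$, and likewise for $\mu$. Define
\[
q^k=y^k-P_Ay^k,\quad r^k=\rho_kq^k+\Pi\mu^k,\quad d_k=\rho_k\|\Delta y^k\|,\quad b_k=\rho_k\|Q\Delta y^k\|.
\]
We have $q^k=Q(y^k-x)$ for every $x\in A$. For $k\ge1$, \eqref{eq:primal} therefore gives $\rho_k\|q^k\|\le20$ and $\|r^k\|^2\le401$. The $x$-update reads $x^{k+1}=y^k-r^k/\rho_k$. Substituting it into the multiplier update, and then applying $\Pi$, gives
\begin{equation}\label{eq:basic}
r^k=-(\rho_k\Delta y^k+\Delta\mu^k),\qquad \Pi\mu^{k+1}=-\rho_k\Pi\Delta y^k .
\end{equation}

\subsection{Descent between kicks}

ADMM does not decrease the objective at every step. The next lemma shows that it nearly does so on aggregate. A \emph{run} is a block of steps $j,\ldots,J-1$, with $j\ge1$, none of which triggers a kick. On a run, $\rho_j=\cdots=\rho_J=:\rho$ and $d_k>\eta$.

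\begin{lemma}\label{lem:run}
For a run, let $\cE=\sum_{k=j}^{J-1}d_k^2$ and $\cB=\sum_{k=j}^{J-1}b_k$. Then
\begin{equation}\label{eq:run}
\cE\le\rho\bigl(f(y^j)-f(y^J)\bigr)+\cB+401,\qquad \cB\le C\bigl(\Lambda+\sqrt{\Lambda\cE}\bigr).
\end{equation}
Consequently $\cE\le2\rho(f(y^j)-f(y^J))+C\Lambda$.
\end{lemma}

\begin{proof}
We first derive the known monotonicity of ADMM residuals \cite{HY} in our notation. Within the run, $r^{k+1}-r^k=\rho Q\Delta y^k+\Pi\Delta\mu^k$. By \eqref{eq:basic}, $r^{k+1}=-(\rho\Pi\Delta y^k+Q\Delta\mu^k)$. Since $\partial f$ is monotone,
\[
\ip{r^{k+1}}{r^k-r^{k+1}}=\rho\ip{\Delta y^k}{\Delta\mu^k}\ge0 .
\]
It follows that
\begin{equation}\label{eq:mono}
b_k^2\le\|r^{k+1}-r^k\|^2\le\|r^k\|^2-\|r^{k+1}\|^2,\qquad \|r^k\|\ge d_k>\eta .
\end{equation}
In particular $\sum b_k^2\le401$. By convexity and \eqref{eq:basic},
\[
f(y^{k+1})-f(y^k)\le\ip{\mu^{k+1}}{\Delta y^k}\le-\rho\|\Pi\Delta y^k\|^2+\|Q\Delta y^k\|=\frac{-d_k^2+b_k^2+b_k}{\rho}.
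\]
Summing gives the first inequality in \eqref{eq:run}.

For $j<k\le J$ we have $\rho q^k=Q(\mu^{k-1}-\mu^k)$. Summation by parts gives
\[
\sum_{k=j+1}^{J}\rho^2\|q^k\|^2=\sum_{k=j}^{J-1}\ip{\rho Q\Delta y^k}{\mu^k}+\ip{\rho q^j}{\mu^j}-\ip{\rho q^J}{\mu^J}\le\cB+40 .
\]
Also $\|\Pi\mu^k\|\le d_{k-1}$. Hence $\sum_{k=j}^{J-1}\|r^k\|^2\le\cE+\cB+441$. Next, use \eqref{eq:mono}, bounding the last term below by one and the others by $1-a\le\log(1/a)$:
\[
\sum_{k=j}^{J-1}\frac{b_k^2}{\|r^k\|^2}\le1+\log\frac{\|r^j\|^2}{\|r^{J-1}\|^2}\le C\Lambda .
\]
By Cauchy--Schwarz, $\cB^2\le C\Lambda(\cE+\cB+441)$. As $\Lambda\ge1$, this gives the second inequality in \eqref{eq:run}. That inequality implies $\cB\le\cE/2+C\Lambda$, and the last claim follows.\qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:dyn}}

\emph{Convergence.} On a run $d_k\le d_k^2/\eta$. By Lemma~\ref{lem:run}, the length of the path of $y$ on a run is at most $2/\eta$ times the net decrease of $f$, plus $C\Lambda/(\eta\rho)$. The same bound holds for a step that triggers a kick, since such a step changes both $y$ and $f(y)$ by at most $2\eta/\rho$. The penalties grow geometrically from stage to stage and $f\ge0$. Summing, we obtain
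\begin{equation}\label{eq:length}
\sum_{k\ge j}\|\Delta y^k\|\le\frac{2f(y^j)}{\eta}+\frac{C\Lambda}{\eta\rho_0}\qquad\text{for every }j\ge1 .
\end{equation}
A step without a kick moves $y$ by more than $\eta/\rho_k$, so every stage ends. Thus $\rho_k\to\infty$ and $y^k$ converges. By \eqref{eq:primal}, $x^k$ has the same limit.

\emph{Distance bound.} Let $z^k=y^k+\mu^k/\rho_k$. Since $q^k=Q(y^k-\bar x)$, expanding gives $\ip{z^k-\bar x}{r^k}=\|r^k\|^2/\rho_k+\ip{\mu^k}{y^k-\bar x}$. By \eqref{eq:basic}, $y^{k+1}+\mu^{k+1}/\rho_k=z^k-r^k/\rho_k$. Therefore
\[
\|y^{k+1}+\mu^{k+1}/\rho_k-\bar x\|^2\le\|z^k-\bar x\|^2-\frac2{\rho_k}\bigl(f(y^k)-f(\bar x)\bigr).
\]
So if $f(y^k)\ge f(\bar x)$, then $\|z^{k+1}-\bar x\|\le\|z^k-\bar x\|+1/\rho_k-1/\rho_{k+1}$. Moreover, $y^1+\mu^1/\rho_0=x^1=P_A0$ lies within $\|\bar x\|$ of $\bar x$. Let $j$ be the first index $j\ge1$ with $f(y^j)<f(\bar x)$, or $j=\infty$ if there is none. For $1\le k\le j$, induction gives $\|z^k-\bar x\|\le\|\bar x\|+1/\rho_0-1/\rho_k$, and so $\|y^k-\bar x\|\le\|\bar x\|+1/\rho_0$. For $k>j$ we add the bound \eqref{eq:length}. Together with \eqref{eq:primal}, this proves \eqref{eq:oracle}.

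\emph{Iteration count.} A run has at most $\cE/\eta^2$ steps. In stage one, Lemma~\ref{lem:run} gives $\cE\le2\rho_0\|\bar x\|+C\Lambda$, because $f(y^1)\le f(x^1)\le\|x^1\|\le\|\bar x\|$. Now let stage $s\ge2$ begin with step $j$ and end with step $J$. The preceding kick and \eqref{eq:basic} give $\|\Pi\mu^j\|\le\eta_{s-1}$. Hence
\[
\rho\bigl(f(y^j)-f(y^J)\bigr)\le\rho\ip{\mu^j}{y^j-y^J}\le\eta_{s-1}\sum_{k=j}^{J-1}d_k+\cB\le\frac{\eta_{s-1}}{\eta_s}\,\cE+\cB .
\]
For the stated thresholds, $1-\eta_{s-1}/\eta_s\ge1/(2s^2)$. So \eqref{eq:run} gives $\cE\le Cs^2(\Lambda+\sqrt{\Lambda\cE})$, and thus $\cE\le Cs^4\Lambda$. Summing over the stages completes the proof.\qed

\subsection{What a kick certifies}

Call $x\in A$ \emph{$(\eta,\xi)$-stagnant} if there is an edge field $\mu$ with $\|\Pi\mu\|\le2\eta$ and
\begin{equation}\label{eq:stag}
\mu_e\perp v_e,\qquad|\mu_e|\le1,\qquad\mu_e\cdot x_e\ge|P_ex_e|-\xi\qquad\text{for all }e\in E .
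\end{equation}

\begin{lemma}\label{lem:stag}
For $s\in\{1,2,\ldots,\infty\}$, the point $R\hat T^{(s)}$ is $(\eta,\,40\cdot10^{-s}/\rho_0)$-stagnant.
\end{lemma}

\begin{proof}
Let step $k$ trigger the $s$-th kick, so that $\rho_k=10^{s-1}\rho_0$, and take $\mu=\mu^{k+1}$. Then $\|\Pi\mu\|\le2\eta$ by \eqref{eq:basic}. Since $\mu\in\partial f(y^{k+1})$, \eqref{eq:primal} gives \eqref{eq:stag} for $x^{k+1}$ with $\xi=4/\rho_k$. For $s=\infty$, take a limit point of these multipliers.\qed
\end{proof}

\section{Rigidity of the Random Viewing Graph}\label{sect:rigid}

We now turn to the random model. Put $D=np\ge\ell^{12}$. Throughout, $\ell$ exceeds a sufficiently large absolute constant, and $n$ is sufficiently large given $\eps$. We write $E(U)$ for the set of edges inside $U$. For any two cameras let $P^*_{ij}$ be the projector onto $(t_i^*-t_j^*)^\perp$, and for vectors $h_i\in\R^3$ let
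\[
\phi_{ij}(h)=|P^*_{ij}(h_i-h_j)|,\qquad \phi_{ii}(h)=0 .
\]
A \emph{trivial motion} is a family $a_i=\alpha t_i^*+w$ with $\alpha\in\R$ and $w\in\R^3$. Adding one to $h$ does not change $\phi_{ij}(h)$.

\subsection{Typical instances}

Let $\omega=1/(200\ell)$. Camera $i$ is \emph{regular} if $|t_i^*|\le3\ell$, its degree lies in $[0.9D,1.1D]$, and for every unit vector $u$ it has at most $D/10$ neighbors $j$ with $|P^*_{ij}u|<\omega$. Let $O_1,O_2,O_3$ be the balls of radius $1/10$ around the standard basis vectors.

\begin{lemma}\label{lem:typ}
For an absolute constant $c_0>0$, the following hold with high probability.
\begin{enumerate}
\item[(P1)] We have $0.49nD\le m\le0.51nD$ and $\|x^*\|\le3$. The mean of the lengths $|x_e^*|$ is at least $2.2$. Any $k$ edges have total length at most $6\ell k+\eps m$. At least $\eps^{1/4}m/2$ edges have length at least $\ell$.
\item[(P2)] Each of $O_1,O_2,O_3$ contains at least $2c_0n$ cameras.
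\item[(P3)] If $|U|\le n/\ell^2$, then $|E(U)|\le4D|U|/\ell^2$. Every set $U$ of cameras meets at most $2D\max(|U|,2\eps n)$ edges.
\item[(P4)] At most $\eps n$ cameras are irregular.
\item[(P5)] For all $W\subseteq[n]$ and all $h$ with $|h_i|\le1$ on $W$,
\[
\sum_{ij\in E(W)}\phi_{ij}(h)\ge p\sum_{\{i,j\}\subseteq W}\phi_{ij}(h)-nD/\ell^5 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y=|t_1^*-t_2^*|$. If $\psi(Y)$ is square integrable, then $\sum_e\psi(|x_e^*|)$ has mean $\binom n2p\,\mathbb E\psi(Y)$ and variance $O(n^2p+n^3p^2)=o(n^2D^2)$. We have $\mathbb EY=4/\sqrt\pi>2.2$, $\mathbb EY^2=6$, $\mathbb E[Y\mathbf 1_{Y>6\ell}]\le\eps/2$ and $\Pr(Y\ge\ell)\ge e^{-\ell^2/4}=\eps^{1/4}$. Chebyshev's inequality gives (P1). The law of large numbers gives (P2).

For (P3), let $\beta=4D/\ell^2\ge4\ell^{10}$ and $\zeta=k\ell^2/n\le1$. The probability that some $k$ cameras span at least $\beta k$ edges is at most
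\[
\Bigl(\frac{en}{k}\Bigr)^k\Bigl(\frac{ekp}{2\beta}\Bigr)^{\beta k}\le\Bigl(\frac{e\ell^2}{\zeta}\Bigl(\frac\zeta2\Bigr)^{\beta}\Bigr)^k\le\Bigl(\frac\zeta2\Bigr)^k .
\]
The sum over $1\le k\le n/\ell^2$ tends to zero by dominated convergence. For $k\ge\eps n$, the probability that some $k$ cameras meet more than $2Dk$ edges is at most $(e/\eps)^ke^{-Dk/3}\le e^{-k}$. Smaller sets are contained in sets of size $\lceil\eps n\rceil$.

For (P4), with high probability at most $\eps n/2$ cameras have norm above $3\ell$, and at most $n/100$ have norm above $5$. An infinite solid cylinder of radius $0.08$ has Gaussian measure at most $0.0032$, and such cylinders form a Vapnik--Chervonenkis class. By the uniform law of large numbers, with high probability each of them contains at most $n/100$ cameras. Condition on locations with these properties, and let $|t_i^*|\le3\ell$. If $u$ is a unit vector, $|t_j^*|\le5$ and $|P_{ij}^*u|<2\omega$, then $t_j^*$ is within $2\omega\cdot8\ell=0.08$ of the line $t_i^*+\R u$. So for each $u$, at most $n/50$ indices $j$ satisfy $|P^*_{ij}u|<2\omega$. Chernoff's bound and an $\omega$-net of the sphere show that $i$ is irregular with probability at most $C\ell^2e^{-cD}\le\eps/4$. If $D\ge\log n$, this probability is $o(1)$ and Markov's inequality gives (P4). Otherwise, note that the events for cameras $i$ and $j$ are independent given whether $ij\in E$, so their covariance is at most $p$. The number of irregular cameras then has variance at most $n+nD=o(n^2)$, and Chebyshev's inequality gives (P4).

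For (P5), condition on the locations and round each $h_i$ to an $(\ell^{-5}/10)$-net of the unit ball. When $m\le0.51nD$, this changes the difference of the two sides by at most $nD/(2\ell^5)$. There are at most $\exp(Cn\log\ell)$ rounded pairs $(W,h)$. For each, the left side is a sum of independent variables in $[0,2]$ with total variance at most $2nD$. By Bernstein's inequality, it falls below its mean by $nD/(2\ell^5)$ with probability at most $\exp(-cnD/\ell^{10})\le\exp(-cn\ell^2)$. A union bound finishes the proof.\qed
\end{proof}

The rest of the paper is deterministic. We assume (P1)--(P5) and that the locations are distinct. The following pruning argument is standard for sparse random graphs; see for example \cite{AK}.

\begin{lemma}\label{lem:peel}
Let $X_0\subseteq[n]$ with $|X_0|\le n/(2\ell^2)$, and let $\gamma\ge8/\ell^2$. There is a set $X\supseteq X_0$ with $|X|\le2|X_0|$ such that every camera outside $X$ has at most $\gamma D$ neighbors in $X$.
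\end{lemma}

\begin{proof}
We may assume $X_0\ne\emptyset$. Starting from $X_0$, repeatedly add a camera with more than $\gamma D$ neighbors in the current set. After $|X_0|$ additions, we would have $2|X_0|$ cameras spanning more than $8D|X_0|/\ell^2$ edges, contrary to (P3).\qed
\end{proof}

\subsection{An $\ell_1$ rigidity inequality}

We start with the complete graph. Propagating motion through well-shaped triangles is an idea of \cite{HLV}.

\begin{lemma}\label{lem:anchor}
Let $W$ consist of at least $(1-c_0)n$ regular cameras.
\begin{enumerate}
\item[(a)] For all $\alpha,w$ we have $|\alpha|+|w|\le\frac Cn\sum_{i\in W}|\alpha t_i^*+w|$.
\item[(b)] For every $h$ there is a trivial motion $a$ with
\[
\sum_{i\in W}|h_i-a_i|\le\frac{C\ell}{n}\sum_{\{i,j\}\subseteq W}\phi_{ij}(h).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By (P2), each of $O_1,O_2,O_3$ contains at least $c_0n$ cameras of $W$. For (a), choose in each of $O_1$ and $O_2$ the camera of $W$ that minimizes $|\alpha t_i^*+w|$. Both values are at most $(c_0n)^{-1}\sum_W|\alpha t_i^*+w|$. The two cameras have norm at most $1.1$ and are at least $1$ apart, which gives (a).

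For (b) we use an elementary fact: if two lines through the origin make an angle $\psi$, then the distances from a vector $z$ to them sum to at least $|z|\sin\psi$. This follows from the triangle inequality for angles between lines.

Choose \emph{anchors} $i_1,i_2,i_3\in W$ in $O_1,O_2,O_3$. Their triangle has sides between $1.2$ and $1.7$, so its angles are bounded away from $0$ and $\pi$. Let $i\in W$ be another camera. Applying the fact at two vertices of the triangle shows that $t_i^*$ is at distance at least $c(1+|t_i^*|)$ from the line through some two anchors. The sine of the angle that these anchors subtend at $t_i^*$ equals this distance times their separation, divided by the product of their distances from $t_i^*$. It is therefore at least $c/(1+|t_i^*|)\ge c/\ell$.

Subtract a trivial motion from $h$ so that $h_{i_1}=0$ and $h_{i_2}\perp t_{i_2}^*-t^*_{i_1}$. Let $\Psi=\phi_{i_1i_2}+\phi_{i_1i_3}+\phi_{i_2i_3}$. Then $|h_{i_2}|\le\Psi$. In general $|P^*_{ij}h_i|\le\phi_{ij}+|h_j|$. The fact now gives $|h_{i_3}|\le C\Psi$, and then
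\[
|h_i|\le C\ell\,(\Psi+\phi_{ii_1}+\phi_{ii_2}+\phi_{ii_3})\qquad\text{for all }i\in W .
\]
Sum over $i$. Averaged over all choices of anchors, the sum of the right sides is at most $(C\ell/n)\sum_{\{i,j\}\subseteq W}\phi_{ij}$. Some choice is no worse than the average.\qed
\end{proof}

A \emph{core} is a pair $(S,F)$, where $S$ is a set of regular cameras and $F\subseteq E(S)$, such that $|S|\ge(1-\ell^{-5})n$, $|E\setminus F|\le nD/\ell^5$, and each camera of $S$ meets at most $D/10$ edges of $E\setminus F$.

\begin{lemma}\label{lem:korn}
There is an absolute constant $c_1>0$ such that, with $\kappa=c_1/\ell$, every core and every $h$ satisfy
\[
\sum_{e\in F}\phi_e(h)\ge\kappa D\min_{\alpha,w}\sum_{i\in S}|h_i-\alpha t_i^*-w| .
\]
\end{lemma}

\begin{proof}
Suppose not. After subtracting a trivial motion and rescaling, the minimum equals $\sum_S|h_i|=n$, and $\Phi:=\sum_F\phi_e(h)<\kappa Dn$. Let $L=2\ell^2/\omega=400\ell^3$, and put
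\[
Z=\{i\in S:|h_i|>L\},\qquad U=\{i\in S:|h_i|>\ell^2\},\qquad W=S\setminus Z .
\]
Then $|Z|\le n/L$ and $|U|\le n/\ell^2$.

\emph{Large displacements.} Each $i\in Z$ meets at least $0.7D$ edges $ij\in F$ with $|P^*_{ij}h_i|\ge\omega|h_i|$. Let $N_i$ count those among them with $|h_j|>\omega|h_i|/2$. Each of the others has $\phi_{ij}\ge\omega|h_i|/2$ and arises in this way from only one endpoint. So
\[
\Phi\ge\frac\omega2\sum_{i\in Z}(0.7D-N_i)|h_i| .
\]
An edge counted by $N_i$ lies in $E(U)$ and satisfies $|h_i|\le(2/\omega)\min(|h_i|,|h_j|)$. By (P3),
\[
\sum_{i\in Z}N_i|h_i|\le\frac4\omega\int_0^\infty\bigl|E(\{i\in U:|h_i|>\tau\})\bigr|\,d\tau\le\frac4\omega\cdot\frac{4Dn}{\ell^2}\le\frac{CDn}{\ell}.
\]
Hence $\sum_Z|h_i|\le C(c_1+1/\ell)n$.

\emph{Small displacements.} Applying (P5) to $h/L$ on $W$ gives
\[
p\sum_{\{i,j\}\subseteq W}\phi_{ij}(h)\le\Phi+2L|E\setminus F|+LnD/\ell^5\le(\kappa+1200/\ell^2)\,nD .
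\]
By Lemma~\ref{lem:anchor}(b), some trivial motion $a$ has $\sum_W|h_i-a_i|\le C(c_1+1/\ell)n$. For small $c_1$ and large $\ell$, this implies $\sum_W|a_i|\le2n$. Lemma~\ref{lem:anchor}(a) then gives $|a_i|\le C\ell$ on $S$, so $\sum_Z|a_i|\le Cn/\ell^2$.

Altogether $\sum_S|h_i-a_i|\le C(c_1+1/\ell)n$, with $C$ independent of $c_1$. For small $c_1$ and large $\ell$ this is less than $n$, a contradiction.\qed
\end{proof}

\section{Recovery and Collapse}\label{sect:main}

Let $v$ be $(\eps,\sigma)$-corrupted with $\sigma\le\eps$. By (P1), the edges of $E_b$ have total length at most $7\eps\ell m$. Hence $2\le\ip{x^*}{v}\le3$ and $f(x^*)\le7\eps\ell+3\sigma\le10\eps\ell$. So the rescaled truth $\bar x=x^*/\ip{x^*}{v}$ lies in $A$ and satisfies
\begin{equation}\label{eq:xbar}
\|\bar x\|\le3/2,\qquad f(\bar x)\le5\eps\ell .
\end{equation}

\subsection{The shape of a stagnant point}

Let $\mu$ witness that a point is $(\eta,\xi)$-stagnant, and put $g=\Pi\mu$. On the range of $R$, the functional $\ip{\mu-g}{\cdot}$ vanishes on the kernel $V$ of $\ip v\cdot$. So there is a scalar $\theta$ with
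\begin{equation}\label{eq:balance}
\ip{\mu}{Rh}=\theta\ip{v}{Rh}+\ip{g}{Rh}\quad\text{for all }h,\qquad\|g\|\le2\eta .
\end{equation}
Taking $Rh=\bar x$ and using $|\ip\mu{\bar x}|\le f(\bar x)$ gives $|\theta|\le5\eps\ell+3\eta$.

\begin{proposition}\label{prop:struct}
Let $\eta\le\sqrt{\eps/\ell}$, and let $x=RT$ be $(\eta,\xi)$-stagnant. There are a set $S$ of at least $(1-C\eps\ell)n$ regular cameras, $\alpha\in\R$ and $w\in\R^3$ such that
\[
\frac1n\sum_{i\in S}|t_i-\alpha t_i^*-w|\le C\ell\,(\xi+|\alpha|\sigma).
\]
\end{proposition}

\begin{proof}
Let $\gamma=\kappa/10$, so that $|\theta|\le\gamma/2$. Let $X_0$ consist of the irregular cameras, the cameras meeting more than $\gamma D$ edges of $E_b$, and the regular cameras with $\sum_j|g_{ij}|>\gamma D$. A camera of the last kind has $\sum_j|g_{ij}|^2>\gamma^2D/1.1$, and these sums total at most $8\eta^2m$. Hence
\[
|X_0|\le\eps n+\frac{2\eps m}{\gamma D}+\frac{9\eta^2m}{\gamma^2D}\le C\eps\ell n .
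\]
Take $X$ from Lemma~\ref{lem:peel}, and set $S=[n]\setminus X$ and $F=E(S)\setminus E_b$. Each camera of $S$ meets at most $2\gamma D$ edges outside $F$, and $|E\setminus F|\le C\eps\ell nD$ by (P3). So $(S,F)$ is a core.

Choose $\alpha,w$ to minimize $H=\sum_S|t_i-\alpha t_i^*-w|$. Let $h_i=t_i-\alpha t_i^*-w$ on $S$ and $h_i=0$ elsewhere. By \eqref{eq:balance},
\[
\sum_{e\in E}\mu_e\cdot(Rh)_e\le\sum_{i\in S}|h_i|\Bigl(1.1D|\theta|+\sum_j|g_{ij}|\Bigr)\le2\gamma DH .
\]
The edges outside $F$ contribute at most $2\gamma DH$ in absolute value. Therefore $\sum_F\mu_e\cdot(Rh)_e\le4\gamma DH$.

For $e\in F$ we have $(Rh)_e=x_e-\alpha x_e^*$, and $P_e-P_e^*$ has operator norm at most $\sigma$. In particular $|P_ex_e^*|\le\sigma|x_e^*|$. So \eqref{eq:stag} gives
\begin{align*}
\mu_e\cdot(Rh)_e&\ge|P_ex_e|-\xi-|\alpha|\sigma|x_e^*|\\
&\ge\phi_e(h)-\sigma|(Rh)_e|-\xi-2|\alpha|\sigma|x_e^*| .
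\end{align*}
Sum over $F$ and apply Lemma~\ref{lem:korn}:
\[
\kappa DH\le(4\gamma+1.1\sigma)DH+m(\xi+6|\alpha|\sigma).
\]
Since $4\gamma+1.1\sigma\le\kappa/2$, the claim follows.\qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:rec}}

Let $T=\hat T^{(s)}$ and $x=RT$. By Lemma~\ref{lem:stag}, $x$ is $(\eta,\xi)$-stagnant with $\xi=40\cdot10^{-s}/\rho_0\le4\eta$. Take $S,\alpha,w$ from Proposition~\ref{prop:struct}. It remains only to show that $\alpha\in[1/7,1]$.

We have $\Lambda\le2\ell^2$ and $\eta\rho_0\ge1$. By \eqref{eq:oracle} and \eqref{eq:xbar}, $\|x-\bar x\|\le10\eps\ell/\eta+C\ell^2$. The lower bound on $\eta$ then gives
\begin{equation}\label{eq:norm}
\|x\|\le\frac1{60\sqrt\eps}.
\end{equation}
Since $x-\bar x\in V$, stagnation also gives
\begin{equation}\label{eq:fsmall}
f(x)\le\xi+\ip\mu x\le\xi+f(\bar x)+2\eta\|x-\bar x\|\le C\ell^2\sqrt\eps .
\end{equation}

The core used in Proposition~\ref{prop:struct} omits up to $C\eps\ell m$ edges, which is too many to use with \eqref{eq:norm}. We build a second one. Let $X_0'$ consist of the irregular cameras and those meeting more than $D/20$ edges of $E_b$, so that $|X_0'|\le22\eps n$. Apply Lemma~\ref{lem:peel} with $\gamma=1/20$, let $S'$ be the complement of the resulting set, and let $F'=E(S')\setminus E_b$. By (P3), $|E\setminus F'|\le\eps m+88\eps nD\le200\eps m$, and $(S',F')$ is a core.

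Choose $\alpha',w'$ to minimize $H'=\sum_{S'}|h_i'|$, where $h_i'=t_i-\alpha't_i^*-w'$. On $F'$ we have $\phi_e(h')=|P_e^*x_e|\le|P_ex_e|+\sigma|x_e|$. By Lemma~\ref{lem:korn}, \eqref{eq:norm} and \eqref{eq:fsmall},
\[
H'/n\le C\ell\bigl(f(x)+\sigma\|x\|\bigr)\le C\ell^3\sqrt\eps .
\]
Now split the constraint $\ip xv=1$ as
\[
1=\frac{\alpha'}{m}\sum_{e\in F'}x_e^*\cdot v_e+\frac1m\sum_{e\in F'}(Rh')_e\cdot v_e+\frac1m\sum_{e\notin F'}x_e\cdot v_e .
\]
In absolute value, the second term is at most $1.1DH'/m\le1/4$. By Cauchy--Schwarz and \eqref{eq:norm}, the third is at most $\sqrt{200\eps}\,\|x\|\le1/4$. By (P1), the coefficient of $\alpha'$ lies in $[2,3]$. Hence $\alpha'\in[1/6,3/4]$.

Finally, apply Lemma~\ref{lem:anchor}(a) on $S\cap S'$ to the difference of the two trivial motions:
\[
|\alpha-\alpha'|\le C\ell(\xi+|\alpha|\sigma)+CH'/n\le C\ell^3\sqrt\eps\,(1+|\alpha|).
\]
For small $\eps$ this forces $\alpha\in[1/7,1]$.\qed

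\subsection{Proof of Theorem \ref{thm:col}}

\emph{Part (a).} Apply Lemma~\ref{lem:peel} to the irregular cameras with $\gamma=1/20$, obtaining $X$ with $|X|\le2\eps n$. Pick $i_0\notin X$ and let $S=[n]\setminus(X\cup\{i_0\})$. Then $(S,E(S))$ is a core, and $i_0$ has two distinct neighbors $j_1,j_2\in S$. Choose a unit vector $u$ not parallel to $t^*_{j_1}-t^*_{j_2}$. Set $v_{i_0j}=u$ for every neighbor $j$ of $i_0$, and leave the other directions exact.

Placing $i_0$ at a suitable multiple of $u$ and all other cameras at the origin gives a point of $A$ with objective zero. So every minimizer $T$ has objective zero. By Lemma~\ref{lem:korn}, $t_i=\alpha t_i^*+w$ on $S$ for some $\alpha,w$. Both $t_{i_0}-t_{j_1}$ and $t_{i_0}-t_{j_2}$ are multiples of $u$, hence so is $\alpha(t^*_{j_1}-t^*_{j_2})$. Thus $\alpha=0$.

\smallskip
\emph{Part (b).} The attack has two parts. A set $B$ of cameras is allowed to escape at no cost, and a set $M$ of long corrupted edges makes it profitable to shrink the rest of the scene.

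Let $B$ consist of the $\lfloor\eps n/10\rfloor$ regular cameras whose incident edges have the smallest total length. By (P1) and (P4), at most $\eps m/4$ edges meet $B$, and their total length is at most $\eps m$. By (P3), at least $0.8D|B|\ge\eps m/7$ of them leave $B$. Fix a unit vector $u$, and set $v_{ij}=u$ on every edge with $i\in B$ and $j\notin B$.

By (P1), (P3) and (P4), at least $\eps^{1/4}m/4$ edges join regular cameras outside $B$ and have length at least $\ell$. Their lengths are at most $6\ell$, and they form a graph of maximum degree at most $1.1D$. Greedy coloring partitions them into $\lfloor3D\rfloor$ matchings, some possibly empty. The $\lceil D/\ell^2\rceil$ largest matchings contain at least $\eps^{1/4}m/(12\ell^2)\ge\eps m$ edges. Let $M$ consist of $\lceil\eps m/2\rceil$ of these edges, so that $M$ has maximum degree at most $2D/\ell^2$. For $e\in M$ choose $v_e\perp x_e^*$. Leave all remaining directions exact. Then $v$ is $(\eps,0)$-corrupted.

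Let $T=\hat T^{(\infty)}$. By Lemma~\ref{lem:stag}, $RT$ is $(\eta,0)$-stagnant. Take $\mu,g,\theta$ as in \eqref{eq:balance}. Let $h_i=u$ on $B$ and $h_i=0$ elsewhere, and put $z=Rh$. Then $z_e=v_e$ on the edges leaving $B$, and $z_e=0$ on the others. So $\ip\mu z=0$ and $\ip vz=\|z\|^2\ge\eps/7$. Now \eqref{eq:balance} gives $|\theta|\le2\eta/\|z\|\le6\eta/\sqrt\eps$. Applying \eqref{eq:balance} to $x^*$ instead, we get
\begin{equation}\label{eq:upper}
|\ip\mu{x^*}|\le3|\theta|+6\eta\le24\eta/\sqrt\eps\le0.24\,\eps\ell .
\end{equation}

By Proposition~\ref{prop:struct}, $t_i=\alpha t_i^*+w$ on a set $S$ that misses at most $C\eps\ell n$ cameras. Suppose $\alpha\ne0$. On an edge of $M$ inside $S$, \eqref{eq:stag} gives $\operatorname{sign}(\alpha)\,\mu_e\cdot x_e^*\ge|x_e^*|\ge\ell$. At most $(2D/\ell^2)\,C\eps\ell n\le C\eps m/\ell$ edges of $M$ are not inside $S$, and each has length at most $6\ell$. The edges leaving $B$ have total length at most $\eps m$. On all remaining edges $\mu_e\perp x_e^*$. Therefore
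\[
\operatorname{sign}(\alpha)\ip\mu{x^*}\ge\frac{\eps\ell}2-7\ell\cdot\frac{C\eps}{\ell}-\eps\ge\frac{\eps\ell}4 .
\]
This contradicts \eqref{eq:upper}. So $\alpha=0$, and every camera of $S$ is placed at $w$.\qed

\section{Conclusion}

For Gaussian cameras on a random graph, kicking changes what ADMM computes, and the change can be decisive. One corrupted camera can collapse the ShapeFit minimizer. A suitably tuned ShapeKick instead recovers most cameras exactly under any placement of a small constant fraction $\eps$ of corrupted directions. The smallest tolerance for which it does so has order $\eps^{3/2}\sqrt{\log(1/\eps)}$.

These results are asymptotic and concern the kicking rule \eqref{eq:kick}. The constant $\eps_0$ that the proof yields is very small, and we have not run experiments. In particular, we do not claim that this mechanism accounts for the errors reported on any specific dataset in \cite{GHLVS}. It remains open whether the condition $\rho_0\ge1/\eta$ can be dropped, and what the critical tolerance is on bipartite camera--point graphs.

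\end{document}
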